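# Almost Every Reward Needs No Memory or All of It: When a Reward Machine Encodes a POMDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Malegaonkar, Patil and Christensen (2026) measure the memory that a reward supervises through the finite reward machines that *encode* it. Such a machine reads only actions and observations and gives every policy its true expected return. Encoders need not exist, and no general method was known for reasoning about them. We prove a sharp threshold for their existence. For almost every POMDP, one state suffices if $|A|(|S|-|O|)<|S|$. Otherwise no finite machine suffices, and at horizon $H$ the smallest machine has $\Theta((|A||O|)^{H-1})$ states, within a constant factor of storing the whole history. Rational POMDPs can escape this law: an invariant lattice and a contraction condition yield encoders on a set that is dense in an open region. Whether a given rational POMDP has an encoder is undecidable, even with two actions and fixed numbers of states and observations. Structural sparsity, although defined by quantifying over all encoders, is nevertheless decidable. The decision procedure rests on a description of the histories that a reward forces a machine to tell apart.

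## 1 Introduction

Under partial observability, the reward depends on a state that the agent never sees. A description of the task in the agent's own terms must replace that state by a memory of past actions and observations. How much memory this takes is a property of the reward and the dynamics, independent of any learning algorithm.

Malegaonkar, Patil and Christensen (2026), henceforth MPC, use this property to explain why one exploration bonus affects memory architectures differently across tasks. They call a reward *structurally dense* if it has an encoder and every encoder makes the environment Markovian. They classify three small abstractions by hand, show that finitely many beliefs guarantee an encoder, and give one POMDP with no encoder, which needs at least $H-1$ states at horizon $H$. They list the need to reason over machines that may not exist as a limitation. This leaves two questions: when does an encoder exist, and can the diagnostic be computed?

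The contributions are as follows.

- **A sharp threshold (Theorem 1).** Almost every POMDP needs either one state or infinitely many, according to one inequality in $|S|$, $|A|$ and $|O|$. Above the threshold we determine the finite-horizon size up to a factor $2(|S|-1)$.
- **An arithmetic source of encoders (Theorem 2).** A lattice condition and a contraction condition are sufficient for rational POMDPs. For nondegenerate ones they are also necessary, up to the boundary case of the contraction.
- **Undecidability of existence (Theorem 3).** No algorithm decides whether an encoder exists, and no computable function bounds the size of the smallest one.
- **Decidability of the diagnostic (Theorem 4).** Structural density has an exact characterization that can be checked effectively.

The closest earlier results are those of MPC and the finite-belief condition of Toro Icarte et al. (2023). Baisero and Amato (2021) characterize when the one-step reward is linear in a predictive state, which is a real-valued memory. Nayebi (2026) and Kutay, Eryilmaz and Shroff (2026) study the memory of good policies, whereas we study the memory of the reward. Undecidability of POMDP planning (Madani, Hanks and Condon 2003) does not settle our question, because checking a given encoder is only linear algebra. Ideas borrowed for the proofs are credited where they are used.

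Section 2 fixes notation. Section 3 treats existence and Section 4 treats structural sparsity. Section 5 discusses consequences and limits. The appendix contains the proofs.

## 2 Background

### 2.1 POMDPs and Beliefs

A POMDP has $n=|S|\ge2$ states, $m=|A|$ actions and $k=|O|$ observations. It has an initial row vector $\mu$, transition matrices $T_a$, an $n\times k$ observation matrix $\omega$ with entries $\omega(o\mid s)$, a reward $r(s,a,s')$ and a discount $\gamma\in(0,1)$. Rewards generated by a latent automaton fit this form after enlarging $S$. The POMDP is *rational* if all these numbers are rational. Policies see actions and observations only.

Let $r_a\in\mathbb R^n$ be the mean reward of action $a$, and put

$$D_o=\operatorname{diag}\omega(o\mid\cdot),\qquad M_{ao}=T_aD_o,\qquad W_a=\operatorname{span}\{M_{ao}\mathbf 1:o\in O\}.$$

Thus $W_a$ is the column space of $T_a\omega$, and it contains $\mathbf 1$.

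A *letter* is a pair $ao$. A *history* is a sequence $h=o_0\,a_0o_1\cdots a_{t-1}o_t$ for which $\beta_h=\mu D_{o_0}M_{a_0o_1}\cdots M_{a_{t-1}o_t}$ is nonzero. Its belief is $b_h=\beta_h/(\beta_h\mathbf 1)$. We write $P(o\mid h,a)=b_hM_{ao}\mathbf 1$ and $r(h,a)=b_hr_a$.

### 2.2 Reward Machines

A reward machine has finitely many states $x_t$. It reads a label of $(o_t,a_t,o_{t+1})$, pays a real number $\tilde r_t$, and updates its state deterministically. We may take the labelling to be injective.

The pair $u(h)=(o_t,x_t)$ is the *configuration* after $h$. On the letter $ao$, configuration $u$ pays $c(u,a,o)$ and moves to $u\cdot ao$. Conversely, any finite deterministic automaton on histories whose state determines the last observation arises this way: number its states separately for each last observation, with the initial one first. A machine *merges* $h$ and $h'$ if $u(h)=u(h')$.

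**Definition 1 (MPC).** A machine is an *encoder* if $\mathbb E^\pi\sum_t\gamma^t\tilde r_t=\mathbb E^\pi\sum_t\gamma^tr_t$ for every policy $\pi$. A *horizon-$H$ encoder* satisfies this with both sums restricted to $t<H$. A machine is *perfect* if any two histories it merges give the same law of $(o_{t+1},r_t)$ under every action. The reward is *structurally dense* if an encoder exists and all encoders are perfect, and *structurally sparse* otherwise.

## 3 Results on Existence

By paying according to the next observation, a machine can deliver any function in $W_a$ in conditional expectation. The rest of $r_a$ becomes a debt, a function of the hidden state that must be carried forward. Constant debts can always be paid, so debts live in $X=\mathbb R^n/\mathbb R\mathbf 1$. For $x\in X$ and $y\in X^O$, write

$$x\to_a y\quad\Longleftrightarrow\quad x\equiv\gamma\sum_oM_{ao}y_o\pmod{W_a}.$$

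This linear relation does not depend on the choice of representatives.

**Definition 2 (Ledger).** A *ledger* is a finite nonempty set $F\subset X$ such that, for all $x\in F$ and $a\in A$, some $y\in F^O$ satisfies $x-r_a\to_a y$.

A ledger yields an encoder with $|F|$ states, and the converse holds when the beliefs are varied enough (Lemma 2).

### 3.1 Existence Has a Sharp Threshold

"Almost every" refers to Lebesgue measure on $(\mu,(T_a),\omega,(r_a))$, with $n,m,k,\gamma$ fixed.

**Theorem 1 (No memory or all of it).** *The following holds for almost every POMDP.*

1. *If $m(n-k)<n$, there is a one-state encoder. For every $H$ there is a horizon-$H$ encoder whose state is the time index.*
2. *If $m(n-k)\ge n$, there is no encoder. For every $H\ge1$, the least number $N_H$ of states of a horizon-$H$ encoder satisfies*
$$\frac{(mk)^{H-1}}{n-1}\le N_H\le 2(mk)^{H-1}.$$

With two actions, the dividing line is $|O|>|S|/2$. A dimension count predicts the threshold for one-state machines, and the main point is that further states never help. We prove this by contraction when the hidden chain mixes fast, then extend it algebraically to almost all dynamics.

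### 3.2 Rational POMDPs Can Escape the Threshold

Every POMDP stored in a computer is rational, so it could lie in the null set that Theorem 1 omits. Call a POMDP *nondegenerate* if all $M_{ao}$ are invertible and, for some $h$ and $ao$, the vectors $\{\beta_hM_{ao}^{jt}\}_{t\ge0}$ span $\mathbb R^n$ for every $j\ge1$. The spanning condition holds, for example, if $\beta_h$ is cyclic for $M_{ao}$ and no ratio of two of its eigenvalues is a root of unity.

**Theorem 2 (Lattice criterion).** *For a rational POMDP, consider a rational point $x_0\in X$, a finitely generated group $\Lambda$ of rational points of $X$ with real span $Y$, and a norm on $Y$, such that for every action $a$:*

- *(a) $x_0-r_a\to_a y$ for some $y\in(x_0+Y)^O$;*
- *(b) every $x\in\Lambda$ has $x\to_a y$ for some $y\in\Lambda^O$;*
- *(c) every $x\in Y$ has $x\to_a y$ for some $y\in Y^O$ with $\max_o\|y_o\|\le\lambda\|x\|$.*

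*If such data exist with $\lambda<1$, there is a ledger and hence an encoder. If the POMDP is nondegenerate and has an encoder, such data exist with $\lambda=1$.*

Conditions (b) and (c) may be met by unrelated choices of $y$. Rounding combines them, and a bounded subset of a lattice is finite.

**Corollary 1.**

1. *Let $k\ge2$ and let $\gamma$ be rational. For all $n$ and $m$, there is a nonempty open set of pairs $((T_a),\omega)$ with a dense subset on which every reward and every initial distribution has an encoder.*
2. *Fix all data of a nondegenerate rational POMDP except $\gamma$, and suppose $\bigcap_aW_a=\mathbb R\mathbf 1$. There is a finite set of primes with the following property. If the numerator of $\gamma$ has a prime factor outside it, then an encoder exists only if a one-state encoder does.*

Above the threshold, the exceptional set is therefore null but somewhere dense, so no proper algebraic set contains it.

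### 3.3 Existence Is Undecidable

**Theorem 3 (Undecidability).** *Fix a rational $\gamma\in(0,1)$. It is undecidable whether a rational POMDP with $2$ actions, $22$ observations, $1760$ states and positive transition probabilities has an encoder. The same holds for the existence of an imperfect encoder. The size of the smallest encoder, when one exists, has no computable bound in terms of the input.*

The reduction makes each debt, increased by one, a weighted average of later debts. If all weights are nonnegative, debts grow without bound. A single negative weight allows a finite ledger, and the presence of one is undecidable.

## 4 Deciding Structural Sparsity

A reward is structurally sparse if it has no encoder or has an imperfect one. Each alternative is undecidable by Theorem 3, but their disjunction is decidable.

Two histories are *equivalent* if they have the same last observation, the same possible continuations, and, after each continuation, the same law of $(o_{t+1},r_t)$ under every action. Suppose the set $Q$ of classes is finite. It then forms the *class machine*, with transitions $q\cdot ao$ defined when $P(o\mid q,a)>0$. Paying $r(q,a)$ makes it an encoder. A *quotient* identifies classes with the same last observation, consistently with the transitions that are defined.

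A *pair* is $(q,q')\in Q^2$ with a common last observation. Its *successors* are the pairs $(q\cdot ao,q'\cdot ao)$ for which both entries are defined.

**Definition 3 (Compatibility).** An action $a$ is *silent* at $(q,q')$ if $P(\cdot\mid q,a)=P(\cdot\mid q',a)$. Let $Z$ be the largest set of pairs each of which has a silent action with all its successors in $Z$. Call such actions *blind*.

The *gap* of a continuation policy is its expected return from $q$ minus its expected return from $q'$. A pair in $Z$ is *conflicting* if two policies that use only blind actions have different gaps. A pair is *compatible* if it reaches no conflicting pair in zero or more steps. Histories are compatible if their classes are.

Two histories are *incomparable* if neither is a prefix of the other.

**Proposition 1 (What a reward supervises).** *Let $Q$ be finite. Histories merged by an encoder are compatible. Conversely, any two compatible, incomparable histories are merged by some encoder.*

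**Theorem 4 (Deciding density).** *The reward is structurally dense if and only if all of the following hold:*

1. *$Q$ is finite.*
2. *No two incomparable, inequivalent histories are compatible.*
3. *No proper quotient of the class machine admits payments that make it an encoder.*

*Structural density is decidable for rational POMDPs. Once a finite class machine is given, the test takes time polynomial in its size.*

## 5 Discussion

**Encoder size is more informative than sparsity.** For $k\ge2$, almost every POMDP has infinitely many classes. Indeed, by Lemma 3, at most $n-1$ histories share a value of $P(o\mid h,a)$. Almost every reward is thus structurally sparse on both sides of the threshold, although it needs no memory on one side and nearly the whole history on the other.

**Preserving rankings is no easier.** The set of pairs (true return, machine return) over all policies is convex. If no two policies are strictly misranked, this set has empty interior and lies on a line. If neither return is constant, an affine change of payments then gives an encoder. So above the threshold, for almost every POMDP, every machine with nonconstant return strictly misranks two policies. This argument follows Skalse et al. (2022).

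**The three abstractions of MPC.** In MysteryPath, the two one-fall histories have no silent action and no common successor, so they are compatible and the reward is sparse. In the cue task, junction histories with different cues conflict. In the dictation task, the first and last watch steps can show the same token and have no common successor. An encoder can merge them (Case 1 in Appendix A.6), although they predict different observations. With time-independent perfection, as used in MPC's Theorem 1, their density claim for this task therefore needs a small repair, such as displaying the position during the watch phase.

**Limitations.** The results concern exact encoding. Theorem 1 does not cover prescribed patterns of zero probabilities, and Theorem 2 leaves the case $\lambda=1$ open. We give no complexity bound for testing whether $Q$ is finite. Nothing here describes the training dynamics of a neural agent.

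## 6 Conclusion

For almost every POMDP, three cardinalities determine whether the reward can be expressed with finite memory. The exceptions depend on arithmetic and cannot be recognized by any algorithm. Structural sparsity can still be decided: when a perfect machine exists, the distinctions that the reward enforces are found by comparing policies that cannot tell two histories apart.

## Appendix A: Formal Results and Proofs

### A.1 Encoders Carry a Debt

The first lemma is a version for histories of potential shaping and reward redistribution (Ng, Harada and Russell 1999; Skalse et al. 2023). Let $V^\pi(h)$ and $\tilde V^\pi(h)$ be the true and machine returns of a continuation policy $\pi$ started at $h$. Consider the equation

$$\Phi(h)=r(h,a)+\sum_oP(o\mid h,a)\big[\gamma\Phi(hao)-c(u(h),a,o)\big].\tag{1}$$

**Lemma 1.** *If a bounded $\Phi$ satisfies (1) for all $h$ and $a$, then adding one constant to all payments gives an encoder. Conversely, for an encoder, $\Phi=V^\pi-\tilde V^\pi$ is independent of $\pi$, satisfies (1), and has the form $\Phi(h)=b_h\phi_{u(h)}$ with $\phi_u\in\mathbb R^n$.*

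*Proof.* Telescoping (1) gives $V^\pi-\tilde V^\pi=\Phi$ for every $\pi$. Add $(1-\gamma)\mathbb E\,\Phi(o_0)$ to all payments.

For the converse, fix a history $h$ at time $t$ and two continuation policies. Extend them to policies that play the actions of $h$ along $h$ and agree at all histories that do not extend $h$. Their encoding errors differ by $\gamma^t\beta_h\mathbf 1>0$ times the difference of the two values of $(V^\pi-\tilde V^\pi)(h)$. Both errors vanish, so $\Phi$ is well defined. Equation (1) is the Bellman equation of a continuation that starts with $a$.

Finally, fix an action. Let $\phi_u(s)$ be the expected discounted sum of $r_t-\tilde r_t$ when that action is played forever from state $s$ and configuration $u$. Then $\Phi(h)=b_h\phi_{u(h)}$. ∎

For $\Phi(h)=b_h\phi_{u(h)}$, equation (1) says that every $\beta_h$ with $u(h)=u$ annihilates

$$\phi_u-r_a-\sum_oM_{ao}\big(\gamma\phi_{u\cdot ao}-c(u,a,o)\mathbf 1\big).\tag{2}$$

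Call $u$ *spanning* if these $\beta_h$ span $\mathbb R^n$.

**Lemma 2.**

1. *A ledger $F$ yields an encoder with $|F|$ states.*
2. *Let $C$ be a nonempty set of spanning configurations of an encoder, closed under all letters. Then (2) vanishes on $C$, and $\{\phi_u:u\in C\}$ is a ledger.*
3. *In a nondegenerate POMDP, every machine has such a set $C$.*

*Proof.* For part 1, take $F$ as the state set, move from $x$ to the chosen $y_o$, and let $\phi_x$ represent $x$. The congruence modulo $W_a$ supplies payments for which (2) vanishes, and Lemma 1 applies. Part 2 follows from Lemma 1 and the definition of spanning.

For part 3, the sequence $u(h(ao)^t)$ is eventually periodic. So some configuration receives all the vectors $\beta_hM_{ao}^{t_0+jt}$ with $t\ge0$, and it is spanning. Invertibility makes every successor of a spanning configuration spanning. ∎

### A.2 Proof of Theorem 1

We first show that a generic filter never produces a short linear dependence.

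**Lemma 3 (General position).** *For almost every $(\mu,(T_a),\omega)$, the beliefs of any $n$ distinct histories are linearly independent.*

*Proof.* There are countably many $n$-tuples, and $\det(\beta_{h_1},\dots,\beta_{h_n})$ is a polynomial in the parameters. It suffices to show that it is nonzero somewhere.

Let $A=\{1,\dots,m\}$ and $O=\{1,\dots,k\}$. Let the hidden state $j\in\{0,\dots,n-1\}$ count the ones among $n-1$ independent bits. Each bit starts at one with odds $3/2$. Under action $a$, its next value is one with odds $2^a$ if it is now zero, and with odds $2^{a+1}$ otherwise. Put $\lambda_o=2^{(m+1)(o-1)}$, let $D_o=\varepsilon\operatorname{diag}(\lambda_o^{\,j})_j$ for $o\ne1$, and let $D_1=I-\sum_{o\ne1}D_o$.

As $\varepsilon\to0$, the belief $b_h$ tends to a binomial law with some odds $\theta_h$. Action $a$ maps the odds injectively into $(2^a,2^{a+1})$, and observation $o$ multiplies them by $\lambda_o$. Hence

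$$\lfloor\log_2\theta_h\rfloor=(m+1)(o-1)+a,$$

where $ao$ is the last letter of $h$, with $a=0$ at time zero. By induction, $\theta_h$ determines $h$. The vectors $\big(\binom{n-1}{j}\theta_{h_i}^{\,j}\big)_j$ are independent by Vandermonde, so the determinant is nonzero for small $\varepsilon$. ∎

*Proof of Theorem 1.* For $g\in\{0,\gamma\}$, define

$$\mathcal L_g:\mathbb R^{n+mk}\to\mathbb R^{mn},\qquad \mathcal L_g(\phi,(c_a))=\big((I-gT_a)\phi+T_a\omega c_a\big)_a.$$

A one-point ledger exists exactly when $(r_a)\in\operatorname{im}\mathcal L_\gamma$. The kernel of $\mathcal L_g$ contains the point $\phi=\mathbf 1$, $c_a=-(1-g)\mathbf 1$, so the rank is at most $n-1+mk$. In part 2, neither map is therefore onto, whatever the dynamics.

*Step 1 (reference dynamics).* Let $k'=\min(k,n)$. Choose $k'$-dimensional subspaces $W_a^*\ni\mathbf 1$ whose annihilators have a sum of the largest possible dimension, namely $\min(n-1,m(n-k'))$. The natural map

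$$E:X\to\bigoplus_a\mathbb R^n/W_a^*$$

is then onto in part 1 and injective in part 2.

Take a positive $\omega$ of rank $k'$. Take invertible matrices $R_a$ that fix $\mathbf 1$ and map the column space of $\omega$ onto $W_a^*$. Put

$$T_a=(1-\varepsilon)\tfrac1n\mathbf 1\mathbf 1^{\top}+\varepsilon R_a.$$

For small $\varepsilon>0$ this matrix is positive and stochastic. It acts on $X$ as $\varepsilon R_a$, so $W_a=W_a^*$.

*Step 2 (part 1).* At the reference dynamics, $\phi\mapsto((I-gT_a)\phi\bmod W_a)_a$ is a small perturbation of $E$. So $\mathcal L_g$ is onto there. Some maximal minor is thus a nonzero polynomial, and $\mathcal L_g$ is onto almost everywhere. Taking $g=\gamma$ gives a one-state encoder.

For horizon $H$, set $\phi_H=0$ and use $g=0$ to solve backwards

$$\phi_t+T_a\omega c_{t,a}=r_a+\gamma T_a\phi_{t+1}\qquad(a\in A).$$

Paying $c_{t,a}(o)$ leaves the error $\mu\phi_0$ under every policy. Add this constant to the payments at time zero.

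*Step 3 (rigidity near the reference dynamics).* Assume now that $m(n-k)\ge n$. Let $|\cdot|$ be the Euclidean norm and $\|\cdot\|$ the distance to $\mathbb R\mathbf 1$. Choose $\kappa$, and then $\varepsilon$, so that for all nonzero $x\in X$ and $\psi\in\mathbb R^n$,

$$\|x\|<\kappa\max_a\operatorname{dist}(x,W_a),\qquad \|T_a\psi\|<\frac{|\psi|}{2\kappa k}.$$

The matrices $T_a\omega$ have full column rank, so both inequalities persist on an open set of dynamics.

On that set, let $F$ be a ledger of diameter $\Delta=\|x-x'\|$. Subtracting the ledger relations of $x$ and $x'$ gives, for each $a$,

$$x-x'\equiv\gamma T_a\sum_oD_o\psi_o\pmod{W_a}.$$

Here each $\psi_o$ represents an element of $F-F$ and can be chosen with $|\psi_o|\le\Delta$. Hence $\operatorname{dist}(x-x',W_a)\le\Delta/(2\kappa)$ for all $a$, which gives $\Delta\le\Delta/2$. So $F$ is a single point and $(r_a)\in\operatorname{im}\mathcal L_\gamma$. Since this image is a proper subspace, a set of parameters of positive measure has no ledger.

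*Step 4 (almost all dynamics).* Fix a finite set $C$ with transitions $u\cdot ao$. The vanishing of (2) on $C$ is a linear system in $(\phi,c)$ whose coefficients are polynomials in the parameters. The ranks of its matrix and its augmented matrix are constant outside a null set. So the system is solvable almost everywhere or almost nowhere. A solution gives a ledger, so Step 3 forces the second case.

There are countably many such systems. For almost every POMDP, all of them are unsolvable, all probabilities are positive, and the conclusion of Lemma 3 holds. Suppose such a POMDP had an encoder. Its configurations reached by infinitely many histories would form a nonempty closed set, and each would be spanning. This contradicts Lemma 2.

*Step 5 (finite horizon).* Consider a horizon-$H$ encoder and a history $h$ at time $H-1$. Changing only the action at $h$ shows that

$$b_h\big(r_a-T_a\omega\,c(u(h),a,\cdot)\big)$$

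does not depend on $a$. If $n$ such histories share a configuration, Lemma 3 makes the vector in parentheses independent of $a$. Then $(r_a)\in\operatorname{im}\mathcal L_0$, which is a null event. There are $k(mk)^{H-1}$ histories at time $H-1$ and at most $kN_H$ configurations. This gives the lower bound.

For the upper bound, store all past observations and actions and pay $r(h,a)$. The current observation is part of the label, so this takes $\sum_{t<H}(mk)^t$ states. The sum is at most $2(mk)^{H-1}$ because $m\ge2$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

The construction keeps debts both bounded and integral. Boker and Henzinger (2014) use the same finiteness principle for discounted-sum automata.

*Proof of Theorem 2.* Suppose $\lambda<1$, and give $Y^O$ the maximum norm. Condition (a) is a rational linear system, so it has a rational solution $y_o=x_0+e^a_o$. After replacing $\Lambda$ by $\frac1N\Lambda$ for a suitable integer $N$, which preserves (b), we have $e^a\in\Lambda^O$.

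The subspace $K_a=\{y\in Y^O:0\to_a y\}$ is rational, so $K_a\cap\Lambda^O$ is a full lattice in it. Choose $\rho$ so that, for all $a$, every point of $K_a$ is within $\rho$ of this lattice.

Given $x\in\Lambda$ and $a$, take $y$ from (c) and $y'$ from (b). Then $y-y'\in K_a$. Round this difference to $K_a\cap\Lambda^O$ and add $y'$. The result $y''\in\Lambda^O$ satisfies $x\to_a y''$ and $\|y''\|\le\lambda\|x\|+\rho$. By linearity,

$$x_0+x-r_a\to_a(x_0+e_o^a+y''_o)_o.$$

Hence $x_0+\{x\in\Lambda:\|x\|\le R\}$ is a ledger once $(1-\lambda)R\ge\rho+\max_a\|e^a\|$.

Conversely, Lemma 2 gives a solution of the rational system stating that (2) vanishes on $C$. So there is a ledger $F$ of rational points. Take $x_0\in F$, let $F-F$ generate $\Lambda$, and let the convex hull of $F-F$ be the unit ball. Condition (a) is the ledger relation of $x_0$. Each $x\in F-F$ has $x\to_a y$ for some $y\in(F-F)^O$. Integer combinations give (b), and convex combinations give (c) with $\lambda=1$. ∎

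*Proof of Corollary 1.* For part 1, take $Y=X$ and $x_0=0$, so that (c) implies (a). Suppose $\theta=\omega(1\mid\cdot)$ has distinct entries. Its entrywise powers $\theta,\dots,\theta^{n-1}$ form a basis of $X$. Define a nilpotent map $\Theta$ on $X$ by $\Theta\theta^j=\theta^{j-1}/\gamma$. Since $D_1\theta^{j-1}=\theta^j$, for invertible $T_a$ we have

$$x\to_a(\Theta T_a^{-1}x,0,\dots,0).$$

Fix one positive $\omega$ of this kind, and a norm in which $\|\Theta\|<1/2$. By continuity, (c) holds with $\lambda=1/2$ for all nearby $\omega$ and all positive stochastic $T_a$ near $I$. This is the open set.

In it, choose rational $T_a$, and let $N\ge2$ be a common denominator of all entries of the matrices $\gamma^{-1}T_a^{-1}$. Then choose a rational $\omega$ with every $\omega(1\mid s)$ of the form $(jN+1)/N^i$, where $i\ge1$. Such choices are dense.

For each $s$, the group generated by the numbers $\omega(o\mid s)$ contains $1$ and $\omega(1\mid s)$, and hence $1/N$. So for $x\in\mathbb Z^n$ we can solve $\gamma^{-1}T_a^{-1}x=\sum_oD_oy_o$ with $y_o\in\mathbb Z^n$. This is (b) for the image of $\mathbb Z^n$ in $X$. Every rational reward therefore has a ledger, and ledgers do not involve $\mu$. A real reward is a linear combination of rational ones, and the same linear combination of their ledgers is a ledger for it.

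For part 2, the map $X\to\bigoplus_a\mathbb R^n/W_a$ has a rational left inverse. So, in a rational basis of $X$, there are rational matrices $E_{ao}$ independent of $\gamma$ such that

$$x\to_a y^a\text{ for all }a\quad\Longrightarrow\quad x=\gamma\sum_{a,o}E_{ao}y^a_o.$$

Let the prime $p$ divide the numerator of $\gamma$ and no denominator of any $E_{ao}$. The largest $p$-adic absolute value of a coordinate of a point of $\Lambda$ is finite. By (b), it is at most $1/p$ times itself. Thus $\Lambda=0$, and (a) says that $\{x_0\}$ is a ledger. ∎

### A.4 Proof of Theorem 3

We use the following result of Hirvensalo (2007), in the form of Rote (2024, Theorem 6). Given rational stochastic $20\times20$ matrices $A_1,A_2$, a standard unit row vector $\alpha$ and a standard unit column vector $f$, it is undecidable whether $\alpha A_wf>1/20$ for some $w\in\{1,2\}^*$. Here $A_w$ is the product along $w$. The idea of detecting one such word through a sum over all words appears in Kiefer (2018).

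**Lemma 4.** *Let $d=20$. Given rational $d\times d$ matrices $B_0,B_1,B_2$ and $\eta\in\mathbb Q^d$, it is undecidable whether some finite nonempty $F\subset\mathbb R^d$ satisfies the following inclusion in a Minkowski sum:*

$$F\subseteq-\eta+B_0F+B_1F+B_2F.\tag{3}$$

*Proof.* Put $\eta=\frac1{20}\mathbf 1-f$, $B_1=A_1/4$, $B_2=A_2/4$ and $g(w)=\alpha B_w\eta$. We must detect whether $g$ takes a negative value. Let

$$\bar y=\sum_wB_w\eta=(I-B_1-B_2)^{-1}\eta.$$

Since $g$ is nonzero at the empty word, $\alpha\bar y\le0$ implies that a negative value exists. Otherwise rescale $\alpha$ so that $\sum_wg(w)=\alpha\bar y=1$, and set $B_0=\eta\alpha$.

Suppose $g\ge0$ and (3) holds. Expand the last two summands repeatedly. The remainder tends to zero, because $F$ is bounded and $\|B_1\|_\infty+\|B_2\|_\infty=1/2$. So every $y\in F$ satisfies

$$\alpha y=\sum_wg(w)(\alpha y_w-1)\qquad\text{with }y_w\in F.$$

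This is impossible for a $y$ that maximizes $\alpha y$.

Suppose instead that $g(w_*)=-\ell/K$ for positive integers $\ell$ and $K$. Take

$$F=\{-i\bar y:1\le i<K+\ell\}\ \cup\ \{-\ell\bar y-KB_v\eta:v\text{ a suffix of }w_*\},$$

where the suffixes include $w_*$ and the empty word. The point with $v=w_*$ has $\alpha$-value zero. Hence $-\eta+B_0F$ contains $-i\eta$ for all $1\le i\le K+\ell$. Now (3) follows from the identities

$$\begin{aligned}
-i\bar y&=-i\eta+B_1(-i\bar y)+B_2(-i\bar y),\\
-\ell\bar y-K\eta&=-(\ell+K)\eta+B_1(-\ell\bar y)+B_2(-\ell\bar y),\\
-\ell\bar y-KB_{1v}\eta&=-\ell\eta+B_1(-\ell\bar y-KB_v\eta)+B_2(-\ell\bar y),
\end{aligned}$$

and the symmetric identity for a suffix $2v$. ∎

*Proof of Theorem 3.* We build a POMDP that has an encoder exactly when (3) is solvable.

*Step 1 (the POMDP).* Let $O=\{0,\dots,d+1\}$, so $k=22$, and put $B_o=0$ for $o>2$. A state is a pair $(z,o)$, where $z\in\{\pm e_1,\dots,\pm e_{2d}\}$ is a row vector and $o$ is the observation shown. There are $4dk=1760$ states. Initially $o=0$ and $z$ is uniform on $\{e_1,\dots,e_{2d}\}$.

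Let $f_1,\dots,f_d$ be the standard basis of $\mathbb R^d$, and put $f_0=0$ and $f_{d+1}=-\sum_{i=1}^df_i$. The actions are $\mathsf{audit}$ and $\mathsf{run}$, with data

$$v_{\mathsf{audit},o}=\varepsilon\begin{pmatrix}f_o\\0\end{pmatrix},\qquad G_{\mathsf{audit},o}=\varepsilon\operatorname{diag}(1,\dots,2d),$$

$$v_{\mathsf{run},o}=\varepsilon\begin{pmatrix}f_o\\-\varepsilon f_o\end{pmatrix},\qquad G_{\mathsf{run},o}=\varepsilon\begin{pmatrix}I&0\\ \frac k\gamma B_o-\varepsilon I&I\end{pmatrix}.$$

Under action $a$, the state $(z,\cdot)$ moves to $(z',o)$ with probability

$$\frac{1+zv_{ao}+2d\,zG_{ao}z'^{\top}}{4dk}.$$

These numbers sum to one. Choose a rational $\varepsilon\in(0,1/(2d))$ small enough that they are positive. The reward is $0$ for $\mathsf{audit}$ and $z\binom{-\eta}{0}$ for $\mathsf{run}$.

*Step 2 (the ledger relations).* On affine functions of $z$, summing over $z'$ gives

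$$M_{ao}(\kappa+z\xi)=\tfrac1k\big(\kappa(1+zv_{ao})+zG_{ao}\xi\big).$$

Since $v_{a0}=0$, the space $W_a$ consists of the affine functions whose linear part lies in $\operatorname{span}_ov_{ao}$. This span is the kernel of $(0\ \ I)$ for $\mathsf{audit}$, and of $(\varepsilon I\ \ I)$ for $\mathsf{run}$.

Consider an affine debt with linear part $\binom{y}{y'}$, and affine successors with linear parts $\binom{y_o}{y_o'}$. The ledger relation for $\mathsf{audit}$ is

$$y'=\frac{\gamma\varepsilon}{k}\sum_o\operatorname{diag}(d+1,\dots,2d)\,y'_o.\tag{4}$$

When all primed parts vanish, the relation for $\mathsf{run}$ is

$$y=-\eta+\sum_oB_oy_o.\tag{5}$$

So if $F$ satisfies (3), the functions $z\binom y0$ with $y\in F$ form a ledger, and an encoder exists.

*Step 3 (the converse).* Suppose an encoder exists. The functions $\phi_u$ of Lemma 1 are affine in $z$, because the rewards and transition probabilities are. An affine function is tested against $\beta_h$ through the moment vector $(p,\bar z)=(\beta_h\mathbf 1,\beta_hz)$. The letter $ao$ acts on moment vectors by the invertible map

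$$(p,\bar z)\mapsto\tfrac1k(p+\bar zv_{ao},\ \bar zG_{ao}).$$

After $t$ repetitions of $(\mathsf{audit},0)$, the moment vector is proportional to $(2d,\varepsilon^t,(2\varepsilon)^t,\dots,(2d\varepsilon)^t)$. The configuration is constant along some arithmetic progression of $t$. By Vandermonde, these moment vectors span $\mathbb R^{1+2d}$ along that progression. So the set $C$ of configurations whose moment vectors span is nonempty, and by invertibility it is closed under all letters.

The function (2) is affine, so it vanishes on $C$. Write the linear part of $\phi_u$ as $\binom{y_u}{y_u'}$. Applying (4) at a $u\in C$ that maximizes $\|y'_u\|_\infty$ shows that $y'_u=0$ throughout $C$. By (5), the set $\{y_u:u\in C\}$ satisfies (3).

*Step 4 (the remaining claims).* After $(\mathsf{audit},0)^t$, a further $\mathsf{audit}$ shows observation $1$ with probability $(1+\varepsilon^{t+1}/(2d))/k$. These values are distinct, so every encoder is imperfect.

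For a given automaton, the spans of $\{\beta_h:u(h)=u\}$ are computable by forward closure. By Lemma 1 and (2), the existence of encoding payments is then a rational linear system. A computable bound on the smallest encoder would therefore decide existence. ∎

### A.5 Proof of Proposition 1

Compatibility is analogous to the notion of Paull and Unger (1959) for incompletely specified machines. The additional feature here is that a difference in rewards can be postponed until observations can settle it.

*Proof.* Suppose an encoder merges $h$ and $h'$. It then merges $hv$ and $h'v$ for every common continuation $v$. Suppose their pair lies in $Z$ and $\pi$ uses only blind actions. Future actions and observations have the same law from both histories, so $\tilde V^\pi(hv)=\tilde V^\pi(h'v)$. The gap of $\pi$ is thus $\Phi(hv)-\Phi(h'v)$, which does not depend on $\pi$. Hence $h$ and $h'$ are compatible.

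For the converse, let $h$ and $h'$ be compatible and incomparable.

*Step 1 (when payments exist).* Suppose $\Phi$ is prescribed, and a configuration imposes just two instances of (1) for action $a$, with classes $q$ and $q'$. Distinct probability vectors are linearly independent, so payments exist if $a$ is not silent. If $a$ is silent, they exist exactly when

$$x=r(q,a)-r(q',a)+\gamma\sum_oP(o\mid q,a)\,x_o.\tag{6}$$

Here $x$ is the difference of the two values of $\Phi$, and $x_o$ is that difference after $ao$. A single instance of (1) is always solvable.

*Step 2 (finitely many differences).* Consider the pairs reachable from the pair of $h,h'$. Give each a *default* value: its common gap if it lies in $Z$, and zero otherwise. The defaults satisfy (6) for blind actions.

Let $Z_0$ be the set of all pairs. Let $Z_{j+1}$ consist of the pairs having a silent action with all its successors in $Z_j$. These sets decrease to $Z$. Define the rank of a pair $p$ as $\sup\{j:p\in Z_j\}$. A silent action that is not blind has a successor of finite and strictly smaller rank.

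Assign values $x_v$ to the common continuations $v$, starting with the default. Under a silent action that is not blind, give one fixed successor of smaller rank the value that makes (6) hold. In all other cases, give successors their defaults. Pairs in $Z$ always receive their defaults, so (6) holds for every silent action.

Ranks decrease along any run of non-default values. So each value arises from a default by a bounded number of affine maps from a finite list, and only finitely many values occur.

*Step 3 (the machine).* Give each proper prefix of $h$ or $h'$ its own configuration. For a common continuation $v$, give both $hv$ and $h'v$ the configuration consisting of their pair and $x_v$. Give every other history its class. Incomparability makes this a well-defined finite automaton.

Set $\Phi(hv)=x_v$ for common continuations $v$, and $\Phi=0$ at all other histories. Step 1 supplies payments, and Lemma 1 gives an encoder. ∎

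### A.6 Proof of Theorem 4

The remaining difficulty is an encoder that merges a history with one of its own extensions. We reduce such an encoder to a quotient of the class machine.

*Proof.* Merged histories stay merged under common continuations. By induction on continuations, a machine is therefore perfect exactly when it merges only equivalent histories. If condition 1 fails, no machine is perfect. If it holds and condition 2 or 3 fails, Proposition 1 or the quotient gives an imperfect encoder. So all three conditions are necessary.

Now assume conditions 1 and 2. The class machine is an encoder. Suppose some encoder is imperfect; we show that condition 3 fails.

This encoder merges two inequivalent histories. By Proposition 1 and condition 2, they have the form $h$ and $hw$, where $w$ has $L\ge1$ letters. Let $h_t$ be $h$ followed by the first $t$ letters of $www\cdots$. When $h_t$ is a history, let $q_t$ be its class. Let $\bar a_t\bar o_t$ be the letter from $h_t$ to $h_{t+1}$, and call the other letters *exits* at time $t$.

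The encoder merges $h_t$ and $h_{t+jL}$. For $j\ge1$, their extensions by a common exit are merged and incomparable. Proposition 1 and condition 2 then give:

$(\star)$ An exit that is possible from both $h_t$ and $h_{t+jL}$ leads to the same class from both.

*Case 1: for some $t$, either $h_{t+L}$ is not a history or $q_t=q_{t+L}$.* Take the least such $t$, which is at least $1$. The classes $q=q_{t-1}$ and $q'=q_{t-1+L}$ are distinct and compatible. By $(\star)$ and the choice of $t$, every successor of $(q,q')$ has equal entries. So identifying $q$ with $q'$ defines a proper quotient.

Every silent action at $(q,q')$ is blind, with gap $r(q,a)-r(q',a)$. By compatibility these gaps have a common value $x$; take $x=0$ if there is no silent action. Put $\Phi=x$ on $q$ and $\Phi=0$ on all other classes. Then (6) holds, so the quotient admits encoding payments.

*Case 2: every $h_t$ is a history and $q_t\ne q_{t+L}$ for all $t$.* The sequence $q_t$ is eventually periodic. After moving $h$ forward along the ray $hww\cdots$ and rotating $w$, we may assume it is periodic.

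By condition 2, every history in $q_0$ is comparable with every history in $q_L$. The latter include arbitrarily long prefixes of the ray, so every history in $q_0$ lies on the ray. In particular, a shortest loop at $q_0$ in the class machine follows the ray when repeated. Let its length be $\ell$. Then:

- The classes $q_0,\dots,q_{\ell-1}$ are distinct, and both $q_t$ and $\bar a_t\bar o_t$ have period $\ell$.
- No exit leads to one of these classes, since that would give a history in $q_0$ off the ray.
- Since $q_L\ne q_0$, the number $g=\gcd(\ell,L)$ is less than $\ell$. The letters $\bar a_t\bar o_t$ have period $g$.

Identify $q_t$ with $q_{t+g}$ for all $t$. The classes identified with $q_t$ are exactly the $q_{t+jL}$, so by $(\star)$ this is a proper quotient.

To find payments, first settle the debt at each exit. On the letter $\bar a_t\bar o_t$, let $c_t$ be the encoder's payment. On an exit, let

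$$c_t(a,o)=c(u(h_t),a,o)-\gamma\Phi(h_{t'}ao),$$

where $t'\equiv t\pmod L$ is any time at which this exit is possible. Omit the last term if there is no such time. This is well defined by $(\star)$, because $\Phi$ depends only on a history's class and configuration. Equation (1) becomes

$$\Phi(h_t)=r(q_t,a)-\sum_oP(o\mid q_t,a)\,c_t(a,o)+\gamma\,\mathbb 1[a=\bar a_t]\,P(\bar o_t\mid q_t,a)\,\Phi(h_{t+1}).$$

Here $c_t$ has period $L$, the values $\Phi(h_t)$ have period $\ell L$, and all other terms have period $\ell$. Average the equation over the times $t+j\ell$ with $0\le j<L$. The averaged $\Phi$ has period $\ell$, so it is a function of the class. The averaged payments have periods $\ell$ and $L$, hence period $g$, so they are defined on the quotient.

Set $\Phi=0$ on all other classes. Each of them imposes one solvable equation per action. Lemma 1 gives an encoder on the quotient, so condition 3 fails.

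*Decidability.* Let $\mathcal W$ be the smallest subspace that is invariant under all $M_{ao}$ and contains all the vectors

$$s\mapsto\Pr(o_{t+1}=o,\ r_t=\rho\mid s_t=s,\ a_t=a).$$

It is computable and contains $\mathbf 1$. Two histories with the same last observation are equivalent exactly when their beliefs agree on $\mathcal W$. So $Q$ is finite exactly when the restrictions $\beta_h|_{\mathcal W}$ lie on finitely many lines.

Bell and Smertnig (2023, Corollary 6) show how to compute the smallest finite union of subspaces that contains the orbit of a rational vector under a finitely generated monoid of rational matrices. Apply this once for each initial observation, and check whether all components have dimension at most one. If they do, forward search constructs the class machine.

The set $Z$ is a greatest fixed point on at most $|Q|^2$ pairs. The blind actions make it a discounted MDP with reward $r(q,a)-r(q',a)$. A pair is conflicting exactly when its maximal and minimal values differ, which linear programming decides.

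The pairs realized by incomparable histories are found by graph search. Start from two different initial observations, or from two different letters out of one class, and advance the two entries independently. This decides condition 2.

When condition 2 holds, only the $O(|Q|^2)$ quotients of the forms in Cases 1 and 2 need testing. By Lemma 1, each test is the linear system (1), with one unknown value of $\Phi$ per class. All steps after the construction of the class machine take polynomial time. ∎
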